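# Approximation by integer-weight neural networks through rounded means

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bao, Zhou and Yan proved an $L^2$ error bound and a uniform error bound for step-activated networks with $n$-bit integer weights, using a separate construction for each. We show that one construction gives both: average the target on each cell of a grid and round. The $L^2$ bound follows by completing a square, and the uniform bound by averaging the Lipschitz inequality. The argument removes the continuity hypothesis from the first theorem and the finite-roots hypothesis from the second, and it lowers the uniform error from $1$ to the optimal value $3/4$. We also count the neurons required.

**Keywords:** Neural networks, Integer weights, Approximation, Farey fractions.

## 1. Introduction

The threshold neuron goes back to McCulloch and Pitts [9]. With real weights, one hidden layer of sigmoidal neurons approximates any continuous function on a cube [2,5]. A device stores only finitely many bits per weight, however, and this has led to a separate theory of limited precision. It covers integer weights of limited range [4], quantized and one-bit networks [3,6], and fixed-point arithmetic [11].

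Bao, Zhou and Yan [1] studied networks with one hidden layer, the step activation and $n$-bit integer weights. Their main result consists of two estimates on $[0,1]$.

- Their Theorem 2 bounds the $L^2$ error. Its proof uses a ten-case classification of neurons, a change of basis, the orthogonal projection theorem and a rounding estimate.
- Their Theorem 3 bounds the uniform error. Its proof cuts the graph of the target at all levels in $\frac12\mathbb Z$, selects a fraction between consecutive crossings, and builds a second network on those fractions.

We know of no other published proof of these theorems. Here we show that (i) the first follows from a scalar identity on each cell, with no classification or linear algebra, and (ii) the network of the first theorem already satisfies the second, so the level-crossing construction can be dropped entirely.

The ingredients are not new. On the Farey grid, our approximant is the $L^2$ approximant of [1], apart from its value at $x=1$. Writing a staircase as a telescoping sum of threshold neurons is standard for real weights; see [12] and [10, Theorem 2.1]. The scalar identity is the usual bias–variance decomposition. Rounding the coefficients of a real approximant goes back at least to Kantorovich's work on integer polynomials, described in [7, Section 1]. Our contribution is the common short proof and the sharper statements it gives. No cited result is used in the proofs.

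Section 2 fixes the notation. Section 3 proves the three theorems of [1], with the same numbering, and Section 4 concludes.

## 2. Preliminaries

Fix $n\ge1$ and put $q=2^n-1$. Functions are real-valued, $\|\cdot\|_\infty$ is the supremum over all points of the domain, and $|I|$ is the length of an interval $I$.

**Definition 1.** The *step function* is $\sigma(x)=1$ for $x\ge0$ and $\sigma(x)=0$ for $x<0$. The class $\mathrm{NW}$ consists of the functions on $[0,1]$ of the form

$$\sum_{j=1}^N\alpha_j\,\sigma(y_jx+\theta_j),\qquad \alpha_j,y_j,\theta_j\in\mathbb Z,\quad |y_j|,|\theta_j|\le q. \tag{1}$$

**Definition 2.** Let $F$ be the set of fractions in $[0,1]$ with denominator at most $q$. A *grid* is a sequence $0=r_0<\dots<r_m=1$ of points of $F$. Its *cells* are the intervals $I_i=[r_i,r_{i+1})$ for $0\le i<m$, with the point $1$ added to the last one. Its *mesh* is $h=\max_i|I_i|$.

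The *Farey grid* uses all of $F$, and the *uniform grid* uses the points $i/q$. Both have mesh $1/q$, because $F$ contains every $i/q$ and no point of $(0,1/q)$. In the notation of [1], the Farey grid has $m=|\mathrm{CS}|+1$ cells, its mesh is $MS$, and $g_i$ is the indicator function of $[r_i,r_{i+1})$.

**Definition 3.** Given a grid and an integrable function $t$, put

$$\mu_i=\frac1{|I_i|}\int_{I_i}t,\qquad c_i=\left\lfloor\mu_i+\tfrac12\right\rfloor,\qquad\text{so that}\quad|\mu_i-c_i|\le\tfrac12. \tag{2}$$

The *rounded mean* of $t$ is the function $\phi$ equal to $c_i$ on $I_i$.

## 3. Main results

We begin with the reason that some error is unavoidable. As with integer polynomials, one evaluation shows it.

**Theorem 1.** *Let $\rho(x)=0$ for $x\le0$ and $\rho(x)=1$ for $x\ge1$. The functions $G(X)=\sum_{j=1}^N\alpha_j\rho(W_j^TX+\theta_j)$, with $\alpha_j,\theta_j\in\mathbb Z$ and $W_j\in\mathbb Z^d$, are not dense in $C[0,1]^d$ for the norm $\|\cdot\|_\infty$.*

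*Proof.* The value $G(0)=\sum_j\alpha_j\rho(\theta_j)$ is an integer, so $\|G-\frac12\|_\infty\ge\frac12$. ∎

The two error estimates need only one fact about networks.

**Lemma 1.** *If $\phi$ takes a constant integer value $c_i$ on each cell $I_i$ of a grid, then $\phi\in\mathrm{NW}$.*

*Proof.* Write $r_i=a_i/b_i$ with integers $0\le a_i\le b_i\le q$, and put $c_{-1}=0$. Then

$$\phi(x)=\sum_{i=0}^{m-1}(c_i-c_{i-1})\,\sigma(b_ix-a_i). \tag{3}$$

Indeed, for $x\in I_k$ exactly the neurons with $i\le k$ output $1$, and their coefficients add up to $c_k$. ∎

Next comes the estimate in $L^2$.

**Theorem 2.** *For every $t\in L^2[0,1]$ and every grid, the rounded mean $\phi$ belongs to $\mathrm{NW}$ and satisfies*

$$\|t-\phi\|_2\le\sqrt{\|t\|_2^2-\sum_{i=0}^{m-1}\frac{\big(\int_{I_i}t\big)^2}{|I_i|}+\frac14}. \tag{4}$$

*Proof.* Lemma 1 gives $\phi\in\mathrm{NW}$. For any constant $c$, completing the square gives

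$$\int_{I_i}(t-c)^2=\int_{I_i}t^2-|I_i|\,\mu_i^2+|I_i|\,(\mu_i-c)^2. \tag{5}$$

For $c=c_i$ the last term is at most $|I_i|/4$. Sum over the cells, whose lengths add up to $1$. ∎

On the Farey grid, $\int_{I_i}t=\int_0^1tg_i$ and $|I_i|=\|g_i\|_2^2$, so (4) is inequality (18) of [1]. The sum printed there has one further index, for which $g_i$ is the indicator of the single point $1$. That function vanishes in $L^2$, and its term, formally $0/0$, must be omitted.

We now count neurons when the output weights must also satisfy $|\alpha_j|\le q$. An integer $k$ is a sum of $\lceil|k|/q\rceil$ integers of absolute value at most $q$. Splitting each coefficient of (3) in this way realizes any function in Lemma 1 with

$$N=\sum_{i=0}^{m-1}\left\lceil\frac{|c_i-c_{i-1}|}{q}\right\rceil\le2\sum_{i=0}^{m-1}\left\lceil\frac{|c_i|}{q}\right\rceil \tag{6}$$

neurons, since $|c_i-c_{i-1}|\le|c_i|+|c_{i-1}|$. The counting formulas (26) and (37) of [1] are the right-hand side of (6) for the two staircases used there.

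The same function $\phi$ gives the uniform estimate.

**Theorem 3.** *Suppose that $|t(x)-t(s)|\le L|x-s|$ on $[0,1]$. On any grid of mesh $h$, the rounded mean $\phi\in\mathrm{NW}$ satisfies*

$$\|t-\phi\|_\infty\le\frac12+\frac{Lh}2. \tag{7}$$

*Proof.* For $x\in I_i$,

$$|t(x)-\mu_i|\le\frac L{|I_i|}\int_{I_i}|x-s|\,ds\le\frac{L|I_i|}2,$$

because the integral is largest when $x$ is an endpoint. Now add $|\mu_i-c_i|\le\frac12$. ∎

Theorem 3 of [1] assumes that $L=1/(2MS)$ and that the equations $t(x)=c/2$, $c\in\mathbb Z$, have finitely many roots. It concludes that some network has error at most $1$. Taking $h=MS=1/q$ in (7) gives error at most $3/4$, with no assumption on roots. The bound $1$ continues to hold up to $L=q$, twice the Lipschitz constant allowed in [1].

For Lipschitz targets the uniform grid gives a small network. Suppose that $L\le q$, and let $R\le\infty$ be the number of points where $t(x)\in\mathbb Z+\frac12$. Then the rounded mean on the uniform grid needs only

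$$N\le\left\lceil\frac{|c_0|}q\right\rceil+\min(q-1,R) \tag{8}$$

neurons, with all parameters in $[-q,q]$.

To see this, note that adjacent cells are translates by $1/q$, up to an endpoint. For $i\ge1$ we therefore have $|\mu_i-\mu_{i-1}|\le1$, and hence $|c_i-c_{i-1}|\le1$. (Rounding to a sequence with such increments is a familiar device for deep networks [8,13].) By (6), each of the at most $q-1$ jumps costs one neuron.

If $R$ is finite, each cell has an interior point $\xi_i$ with $|t(\xi_i)-c_i|<\frac12$. Otherwise continuity and (2) would force $t\equiv c_i+\frac12$ or $t\equiv c_i-\frac12$ on that cell. Whenever $c_{i-1}\ne c_i$, the function $t$ takes a value in $\mathbb Z+\frac12$ on $(\xi_{i-1},\xi_i)$. These intervals are disjoint, so there are at most $R$ jumps, which proves (8). This count and formula (37) of [1] concern different networks, and we do not claim that (8) is smaller for every target.

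**Remark 1 (sharpness).** A neuron in (1) can switch inside $(0,1)$ only at $-\theta_j/y_j$, which is then a point of $F$. So every member of $\mathrm{NW}$ is an integer constant on the interior of each Farey cell. By (5), the rounded mean on the Farey grid is therefore a best $L^2$ approximation from $\mathrm{NW}$. Equality holds in (4) for $t\equiv\frac12$.

For the uniform norm, take $t(x)=\frac12+L\big(x-\frac1{2q}\big)$. Any network equals some integer $c$ on $(0,1/q)$, and the supremum of its error there is

$$\left|c-\frac12\right|+\frac L{2q}\ge\frac12+\frac L{2q}.$$

Thus (7) with $h=1/q$ is the exact worst-case error of $\mathrm{NW}$, for every $L\ge0$ and every $n$.

**Remark 2 (level crossings).** The proof of Theorem 3 in [1] uses the claim that $t$ changes by exactly $\frac12$ between consecutive points where $t\in\frac12\mathbb Z$. This fails when the graph returns to the same level. For example, let $n=2$ and $t(x)=\frac12(x-0.1)(x-0.2)$. The hypotheses of that theorem hold and the only crossings are $0.1$ and $0.2$, but no point of $F=\{0,\frac13,\frac12,\frac23,1\}$ lies between them. The proof of (7) does not use this step.

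## 4. Conclusions

Both approximation theorems of [1] are properties of one function, the rounded mean. A telescoping sum shows that it is an integer network, completing a square bounds its $L^2$ error, and averaging the Lipschitz inequality bounds its uniform error. The resulting theorems have weaker hypotheses than the originals, and on the Farey grid both bounds are sharp. The extensions to general sigmoids and to several variables, discussed informally in [1], are not treated here.
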